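\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,dsfont}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathds{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\br}{\bm{r}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Mistakes of Arithmetic Belief Fusion over Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
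\maketitle

\begin{abstract}
We study how often agents decide wrongly in a binary distributed hypothesis test when beliefs are averaged arithmetically over a large network. We show that the expected number of mistakes per agent after time $i$ is $O(1/i)$ uniformly over all networks, and that this exponent cannot be improved. On infinite vertex-transitive networks, let $p$ be the order at which the moments of the underlying random matrix product start to diverge. Whenever $1<p<\infty$, the error probability at time $i$ is $i^{-\max\{p,\,p/(p-1)\}+o(1)}$. As a result, more informative data can cause more mistakes. We also obtain a closed-form exponent for federated architectures and a phase diagram for lattices.
\end{abstract}

\section{\textbf{Introduction}}

In social learning, agents alternate between a Bayesian update with private data and a fusion of their neighbors' beliefs. The usual fusion rules are arithmetic averaging (AA) and geometric averaging (GA). Kayaalp, \.Inan, Telatar and Sayed \cite{KITS} identified the exponential decay rate of a false belief under AA as the negative of the Lyapunov exponent of a random matrix product. They also observed that statistically identical agents learn more slowly under AA when they collaborate more.

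That rate describes a fixed network as time tends to infinity. A social or sensor network, however, may have far more agents than rounds of communication, and then the slowdown can accumulate. This raises a question: \emph{how often does an AA agent decide wrongly when the network is large compared with the time horizon?}

We show that the error probability can then decay as a power of time, and we find the power. It is governed by the moments of the matrix product of \cite{KITS}, and it is not monotone in the quality of the data.

\subsection{Related Work}

\subsubsection{Social Learning}
Truth learning under AA was proved with martingale arguments in \cite{JMST,ZS}. The rate was bounded by linearization in \cite{JMT} and characterized in \cite{KITS}. For federated architectures, \cite{KIKTS} proves asymptotic normality of the log-beliefs. These results are asymptotic for a fixed network, and \cite{KITS} leaves the finite-sample behavior of AA for future work. For GA, exponential concentration bounds are available \cite{LJS,NOU}. The recent work \cite{SCMS} argues that strategies should be compared by their error probabilities, and gives exact asymptotics for GA with Gaussian data. We are not aware of an earlier characterization of the errors of AA in the large-network limit.

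\subsubsection{Directed Polymers}
A row sum of the matrix product in \cite{KITS} is the partition function of a directed polymer in a random environment; see \cite{Bol} for lattices and \cite{CSZ} for general graphs. On $\mathbb{Z}^d$, Junk and Lacoin determined its tail and the behavior of its critical moment \cite{JLtail,JLcrit,JLnear}. On lattices, our Lemma~\ref{lem:spike} follows from their results. Our proof for other networks adapts their arguments and a Green function device of Carmona and Hu \cite{CH}.

These results concern a linear recursion, whereas a mistake occurs where the linearization of AA fails. Saturating equations with multiplicative noise have been studied nonrigorously in physics \cite{GMT}. The appearance of power tails in random linear recursions goes back to Kesten \cite{Kes}.

\subsection{Novelty and Contributions}
\begin{itemize}
\item Theorem~\ref{thm:universal} gives an explicit finite-time bound on the number of mistakes. It holds for every size and topology, and for any dependence among the agents' data. Corollary~\ref{cor:sharp} shows that its exponent is optimal.
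\item Theorem~\ref{thm:main}, the main result, gives the exact polynomial exponent of the error probability on vertex-transitive networks, including lattices and regular trees.
\item Corollary~\ref{cor:discard} shows that agents can make this exponent arbitrarily large by discarding data at random.
\item Proposition~\ref{prop:fed} and Corollary~\ref{cor:lattice} treat federated architectures and lattices with Gaussian data. In both, the worst signal strength is an intermediate one.
\end{itemize}

\noindent\textbf{Notation:} Boldface symbols are random. We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for vector norms, $\|\cdot\|_q$ for the $L^q$ norm, $e_k$ for a coordinate vector and $\one$ for the vector of ones. Also, $a\wedge b=\min\{a,b\}$ and $\E[\bx;\mathcal{A}]=\E[\bx1_{\mathcal{A}}]$. Positive constants $c,C$ may change between lines. They may depend on the model and on fixed exponents, but never on time.

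\section{\textbf{Background and Problem Formulation}}

\subsection{Inference Problem}
There is a true hypothesis $\theta^\circ$ and a false one $\theta$. At time $i\ge1$, agent $k$ observes $\bm{\xi}_{k,i}\sim L_k(\cdot|\theta^\circ)$ and forms the likelihood ratio $\br_{k,i}\triangleq L_k(\bm{\xi}_{k,i}|\theta)/L_k(\bm{\xi}_{k,i}|\theta^\circ)$. The data up to time $i$ generate the $\sigma$-field $\cF_i$.

\begin{assumption}[Informative data]\label{as:data}
The data are i.i.d.\ over time. The two likelihoods of each agent are mutually absolutely continuous and at total variation distance at least $\tau>0$. That is, $\br_{k,i}>0$, $\E\br_{k,i}=1$ and $\E|\br_{k,i}-1|\ge2\tau$.
\end{assumption}

\subsection{Diffusion Social Learning based on AA}
Let $A=[a_{\ell k}]$ be a left-stochastic combination matrix, and let $\bmu_{k,i}$ be the belief of agent $k$ in $\theta$. Starting from $\bmu_{k,0}=1/2$, AA-diffusion is the recursion
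\begin{equation}
\bmu_{k,i}=\sum_\ell a_{\ell k}\,\phi(\bmu_{\ell,i-1},\br_{\ell,i}),\qquad \phi(u,r)\triangleq\frac{ur}{1-u+ur}.
\end{equation}
In terms of the odds $\bx_{k,i}\triangleq\bmu_{k,i}/(1-\bmu_{k,i})$, it reads
\begin{equation}\label{eq:odds}
\frac1{1+\bx_{k,i}}=\sum_\ell\frac{a_{\ell k}}{1+\br_{\ell,i}\bx_{\ell,i-1}},\qquad \bx_0=\one.
\end{equation}
Each agent picks the hypothesis with the larger belief. Counting ties as mistakes, its error probability is
\begin{equation}
P_{k,i}\triangleq\PP(\bx_{k,i}\ge1).
\end{equation}
The update \eqref{eq:odds} is nondecreasing in all odds and likelihood ratios. Its derivative at the origin is $A^\T\bR_i$, where $\bR_i\triangleq\mathrm{diag}(\br_{k,i})$. Since a harmonic mean is at most the arithmetic mean, we have, entrywise and at all times,
\begin{equation}\label{eq:dom}
\bx_i\le A^\T\bR_i\bx_{i-1}.
\end{equation}

\subsection{Agent Topology}
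Section~\ref{sec:universal} concerns arbitrary finite networks. Section~\ref{sec:large} concerns the following class, in which the set of agents may be countably infinite.

\begin{assumption}[Homogeneous network]\label{as:hom}
The matrix $A$ is symmetric. Each column has finitely many nonzero entries, and at least two. The permutations of the agents that preserve $A$ act transitively. The $\br_{k,i}$ are i.i.d.\ copies of a variable $\br$ with finite moments of all positive orders.
\end{assumption}

All agents then have the same belief distribution. We fix an agent $o$ and write $P_i\triangleq P_{o,i}$.

\noindent\textbf{Remark:} The belief $\bmu_{k,i}$ depends only on the agents within distance $i$ of $k$. Hence the value of $P_i$ on $\mathbb{Z}^d$ is exactly the error probability on every torus of side greater than $2i+1$. Similarly, the regular tree describes all but a vanishing fraction of the agents of a large random regular graph.

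\section{\textbf{Bounds Valid for Every Network}}\label{sec:universal}

Let $\by\ge0$ have mean one. Applying the Cauchy--Schwarz inequality to $(\sqrt{\by}-1)(\sqrt{\by}+1)$ gives the classical bound
\begin{equation}\label{eq:hell}
(\E\sqrt{\by})^2\le1-\tfrac14(\E|\by-1|)^2.
\end{equation}

\subsection{Brief Analysis of GA-diffusion}
Under GA, the odds obey $\bx_{k,i}=\prod_\ell(\br_{\ell,i}\bx_{\ell,i-1})^{a_{\ell k}}$. Thus $\sqrt{\bx_{k,i}}$ is a product of $i$ independent factors, each a weighted geometric mean of the $\sqrt{\br_{\ell,j}}$. By \eqref{eq:hell}, each factor has mean at most $\sqrt{1-\tau^2}$. The error probability is therefore at most $(1-\tau^2)^{i/2}$ on every network. The same bound holds for an isolated agent.

\subsection{The Number of Mistakes of AA-diffusion}
AA also admits a guarantee that does not depend on the network, but a much weaker one.

\begin{theorem}[Universal mistake bound]\label{thm:universal}
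Consider any finite network under Assumption~\ref{as:data}, and let $\pi$ be a probability vector with $A\pi=\pi$. For all $i\ge1$,
\begin{equation}\label{eq:universal}
\sum_{j\ge i}\sum_k\pi_kP_{k,j}\le\frac{16}{\tau^4\,i}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:universal}.\end{proof}

The bound corresponds to an error probability of order $i^{-2}$. We will see that this exponent occurs even with independent and identical agents.

\section{\textbf{The Error Probability on Large Networks}}\label{sec:large}
Assumptions~\ref{as:data} and~\ref{as:hom} are in force from now on.

\subsection{Moments of the Random Matrix Product}
Consider one row of the matrix product of \cite{KITS}, and its sum:
\begin{equation}
\bZ_t\triangleq e_o^\T A\bR_1\cdots A\bR_t,\qquad \bW_t\triangleq|\bZ_t|_1 .
\end{equation}
The sequence $\{\bW_t\}$ is a martingale with $\bW_0=1$. Iterating \eqref{eq:dom} gives, for $j\le i$,
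\begin{equation}\label{eq:dom2}
\bx_{o,i}\le\bZ_{j,i}\,\bx_j,\qquad \bZ_{j,i}\triangleq e_o^\T A\bR_i\cdots A\bR_{j+1}.
\end{equation}
Here $\bZ_{j,i}$ is independent of $\cF_j$ and has the law of $\bZ_{i-j}$.

\begin{definition}[Critical moment \cite{JLtail}]
$p\triangleq\sup\{q\ge1:\ \sup_t\E\bW_t^q<\infty\}\in[1,\infty]$.
\end{definition}

Let $\chi^2\triangleq\Var(\br)$ be the chi-square divergence between the likelihoods. Let $G\triangleq\sum_{t\ge1}[A^{2t}]_{oo}\in(0,\infty]$. This is the expected number of meetings of two independent random walks with kernel $A$ started at $o$.

The next lemma says that the divergence of moments above $p$ is already visible in single entries of $\bZ_t$.

\begin{lemma}[Large entries]\label{lem:spike}
Suppose that $p>1$ or $\chi^2G>1$. For every $q>p$ there are $T\ge1$ and $\Lambda>1$ such that $\PP(|\bZ_T|_\infty>\Lambda)>\Lambda^{-q}$.
\end{lemma}
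\begin{proof}See Appendix~\ref{app:spike}.\end{proof}

The standard second moment computation \cite{Bol} locates $p$ relative to $2$.

\begin{lemma}[Second moment criterion]\label{lem:second}
If $\chi^2G<1$, then $p\ge2$. If $\chi^2G\ge1$, then $p\le2$. If $\chi^2G=1$ and $p>1$, then $p=2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\subsection{The Exact Exponent}
Two properties of the nonlinear recursion connect $p$ to the mistakes. The first describes how fusion removes false odds. Let $h(x)\triangleq x^2/(1+x)$, applied entrywise to vectors.

\begin{lemma}[Drift of the odds]\label{lem:drift}
There are $c_0\in(0,1)$ and $C_0<\infty$ such that, for any initial odds,
\begin{equation}
A\big(\bx_{i-1}-C_0h(\bx_{i-1})\big)\le\E[\bx_i|\cF_{i-1}]\le A\big(\bx_{i-1}-c_0h(\bx_{i-1})\big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:universal}.\end{proof}

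The second shows that small false odds can grow into a mistake in logarithmic time.

\begin{lemma}[Amplification]\label{lem:amp}
Suppose that $p>1$ or $\chi^2G>1$, and fix $q>p$. There are $c,C$ with the following property. For each $s\in(0,1]$, there is an integer $0\le t(s)\le C\log(e/s)$ such that
\begin{equation}
P_{i+t(s)}\ge c\,s^q\,\PP(\bx_{o,i}\ge s)\qquad\text{for all }i\ge0.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:amp}.\end{proof}

\begin{theorem}[Error probability of AA-diffusion]\label{thm:main}
Suppose that $p>1$ or $\chi^2G>1$. Then
\begin{equation}\label{eq:main}
\kappa\triangleq\lim_{i\to\infty}\frac{-\log P_i}{\log i}=\max\Big\{p,\ \frac p{p-1}\Big\},
\end{equation}
where the right-hand side is infinite for $p=1$ and for $p=\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

By Lemma~\ref{lem:second}, the hypothesis excludes only the case in which $p=1$ and $\chi^2G=1$ hold together. We know of no example of that case.

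The formula has the following interpretation. If the typical odds are $s$, an agent errs with probability about $s^p$. The mean odds then drop by about $s^2+s^p$ per round. The first term comes from ordinary disagreement among neighbors, and the second from the correction of mistakes. For $p>2$ the first term dominates, so $s\approx i^{-1}$ and $P_i\approx i^{-p}$. In this range, stronger data make the tail heavier without changing the order of $s$. For $p<2$ the mistakes drive the learning, so $s\approx i^{-1/(p-1)}$ and $P_i\approx i^{-p/(p-1)}$. The two branches meet at the minimum $\kappa=2$.

\begin{corollary}[Optimality of the universal bound]\label{cor:sharp}
Fix any informative data model for which $\br$ and $1/\br$ have finite moments of all orders. There is a family of finite tori over which the supremum of the left-hand side of \eqref{eq:universal} is $i^{-1+o(1)}$.
\end{corollary}

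\begin{corollary}[Discarding data]\label{cor:discard}
Let $G<\infty$. Suppose that each observation is kept independently with probability $\eta>0$ and is otherwise ignored. Then $\kappa\to\infty$ as $\eta\to0$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor} for both corollaries.\end{proof}

Thus, if $G$ and $\kappa$ are finite, agents who ignore most of their data eventually err less often than agents who use all of it, by a factor polynomial in time.

\subsection{Some Special Cases}
Let the observations be Gaussian with unit variance, with mean $0$ under $\theta^\circ$ and mean $\beta>0$ under $\theta$. The KL divergence is $D=\beta^2/2$, and $\E\br^q=e^{Dq(q-1)}$.

\subsubsection{Federated Architectures with Self-Confidence}
Suppose that each of $K$ agents mixes its own intermediate belief with the average computed by a server:
\begin{equation}
A=\alpha I+(1-\alpha)\one\one^\T/K.
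\end{equation}
The choice $\alpha=0$ is the uniform rank-one case of \cite{KITS}. The degrees diverge with $K$, so the limit needs a separate argument. The exponent is fully explicit.

\begin{proposition}[Closed-form exponent]\label{prop:fed}
Let $1/2<\alpha<1$. For each $i$, the error probability converges as $K\to\infty$. The limit is $i^{-\kappa+o(1)}$, where
\begin{equation}
\kappa=1+\max\Big\{\frac{\log(1/\alpha)}D,\ \frac D{\log(1/\alpha)}\Big\}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:fed}.\end{proof}

Better data lower the exponent until $D=\log(1/\alpha)$, and raise it afterwards.

\subsubsection{Lattices}
Let each agent of $\mathbb{Z}^d$, $d\ge3$, give equal weights to its $2d$ nearest neighbors. By \cite[Sections 1.3--1.4 and Proposition 1.1]{JLnear}, there is $\beta_c\in(0,\infty)$ such that $\beta\mapsto p$ is a continuous decreasing bijection from $(0,\beta_c]$ onto $[1+2/d,\infty)$. For $\beta>\beta_c$, one has $p=1$ and $\lim_t\frac1t\E\log\bW_t<0$. By Lemma~\ref{lem:second}, the value $p=2$ is taken at $\beta_2\triangleq\sqrt{\log(1+1/G)}$, which is about $1.04$ for $d=3$.

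\begin{corollary}[Phase diagram]\label{cor:lattice}
The exponent $\kappa$ decreases continuously from $\infty$ to $2$ on $(0,\beta_2]$. It increases continuously from $2$ to $1+d/2$ on $[\beta_2,\beta_c]$. For $\beta>\beta_c$, the error probability decays exponentially.
\end{corollary}
\begin{proof}
The first two claims follow from \eqref{eq:main}. For the third, \eqref{eq:dom2} gives $P_i\le\PP(\bW_i\ge1)$. For every $\epsilon>0$, the probability that $|\log\bW_i-\E\log\bW_i|>\epsilon i$ is exponentially small in $i$ \cite{LW}.
\end{proof}

\section{\textbf{Discussion}}
An isolated agent has an exponentially small error probability, and GA preserves this guarantee on every network. Under AA, the best guarantee valid for all networks is polynomial. On large homogeneous networks, the exponent is the larger of the critical moment and its H\"older conjugate. The product $\chi^2G$ of a data parameter and a network parameter decides which of the two applies.

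Several questions remain. Theorem~\ref{thm:main} determines the exponent but not the lower-order factors. It treats two hypotheses, and its proof uses a monotonicity that is lost when several false hypotheses compete. Finally, we have not located the time at which a finite network passes from the polynomial regime to the exponential regime of \cite{KITS}.

\appendix

We repeatedly use the following fact. If $q>1$ and a positive sequence satisfies $S_i-S_{i+1}\ge cS_i^q$, then convexity gives $S_{i+1}^{1-q}-S_i^{1-q}\ge c(q-1)$. Hence
\begin{equation}\label{eq:seq}
S_i\le\big(c(q-1)i\big)^{-1/(q-1)}.
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:universal} and Lemma~\ref{lem:drift}}\label{app:universal}
Let $\by_\ell\triangleq\sqrt{1+\br_{\ell,i}\bx_{\ell,i-1}}$. By \eqref{eq:odds} and the convexity of $z\mapsto z^{-1/2}$,
\begin{equation}\label{eq:sqrt}
\sqrt{1+\bx_{k,i}}\le\sum_\ell a_{\ell k}\by_\ell.
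\end{equation}
Since $\by_\ell^2/(1+\bx_{\ell,i-1})=1+\bmu_{\ell,i-1}(\br_{\ell,i}-1)$, inequality \eqref{eq:hell} gives
\begin{equation}\label{eq:key}
\E[\by_\ell|\cF_{i-1}]^2\le(1+\bx_{\ell,i-1})(1-\tau^2\bmu_{\ell,i-1}^2).
\end{equation}

\emph{Theorem~\ref{thm:universal}.} Set $\bV_{k,i}\triangleq\sqrt{1+\bx_{k,i}}-1$ and $v_i\triangleq\sum_k\pi_k\E\bV_{k,i}$. From \eqref{eq:sqrt}, \eqref{eq:key}, $\sqrt{1-z}\le1-z/2$ and $A\pi=\pi$, we obtain
\begin{equation}\label{eq:lyap}
v_i-v_{i+1}\ge\frac{\tau^2}2\sum_k\pi_k\E\big[\bmu_{k,i}^2(1+\bV_{k,i})\big].
\end{equation}
We have $\bmu_{k,i}=1-(1+\bV_{k,i})^{-2}\ge\bV_{k,i}/(1+\bV_{k,i})$, so the term in brackets is at least $h(\bV_{k,i})$. As $h$ is convex and $1+v_i\le1+v_0=\sqrt2$, it follows that $v_i-v_{i+1}\ge\tau^2v_i^2/(2\sqrt2)$. By \eqref{eq:seq}, $v_i\le2\sqrt2/(\tau^2i)$.

When agent $k$ errs, the term in brackets is at least $\sqrt2/4$. Summing \eqref{eq:lyap} over time bounds the left-hand side of \eqref{eq:universal} by $4\sqrt2\,v_i/\tau^2\le16/(\tau^4i)$.

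\emph{Lemma~\ref{lem:drift}.} All expectations here are conditional on $\cF_{i-1}$. The $\by_\ell$ are then independent, so \eqref{eq:sqrt} and Jensen's inequality give
\begin{align}
\E[1+\bx_{k,i}]&\le\sum_\ell a_{\ell k}(\E\by_\ell)^2+\sum_\ell a_{\ell k}^2\Var(\by_\ell)\notag\\
&=\sum_\ell a_{\ell k}\big[1+\bx_{\ell,i-1}-(1-a_{\ell k})\Var(\by_\ell)\big].
\end{align}
By \eqref{eq:key}, $\Var(\by_\ell)\ge\tau^2h(\bx_{\ell,i-1})$. This proves the upper bound with $c_0=\tau^2(1-\max_\ell a_{\ell o})$.

For the lower bound, note that
\begin{equation}
\bx_{k,i}\ge\bmu_{k,i}=\sum_\ell a_{\ell k}\big[\br_{\ell,i}\bx_{\ell,i-1}-h(\br_{\ell,i}\bx_{\ell,i-1})\big].
\end{equation}
Since $h(rx)\le(r+r^2)h(x)$, we can take $C_0=2+\chi^2$.

\subsection{Proof of Lemma~\ref{lem:spike}}\label{app:spike}
Let $\bZ^*\triangleq\sup_{t\ge0}|\bZ_t|_\infty$. It suffices to prove that
\begin{equation}\label{eq:heavy}
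\sup_{u>0}u^q\,\PP(\bZ^*>u)=\infty.
\end{equation}
Indeed, \eqref{eq:heavy} gives $\Lambda_0>1$ and $T_0$ such that $\varrho\triangleq\PP(\max_{t\le T_0}|\bZ_t|_\infty>\Lambda_0)>\Lambda_0^{-q}$. Restart the product from the first entry that exceeds $\Lambda_0$, and drop the other entries. The strong Markov property and transitivity give
\begin{equation}\label{eq:restart}
\PP\Big(\max_{t\le nT_0}|\bZ_t|_\infty>\Lambda_0^n\Big)\ge\varrho^n.
\end{equation}
For large $n$ we have $\varrho^n/(nT_0)>\Lambda_0^{-nq}$. The lemma then holds with $\Lambda=\Lambda_0^n$ and some $1\le T\le nT_0$.

\emph{Case 1: $p>1$.} Here $\bW_t$ converges in $L^1$ to a limit $\bW_\infty$, so $\epsilon_m\triangleq\E|\bW_\infty-\bW_m|\to0$. Reveal the variables $\br_{\ell,t}$ with $[A^t]_{o\ell}>0$ one at a time, in order of increasing $t$. Let $\mathcal{G}_n$ be generated by the first $n$ of them. Set $\bM_n\triangleq\E[\bW_\infty|\mathcal{G}_n]$ and $\bM^*\triangleq\sup_n\bM_n\ge\sup_t\bW_t$.

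Suppose that the $n$th variable belongs to time $t$. Then
\begin{equation}
\bW_\infty=\sum_\ell\bm{w}_\ell\bm{U}_\ell,
\end{equation}
where $\bm{w}_\ell=[\bZ_t]_\ell$ if $\br_{\ell,t}$ has been revealed, and $\bm{w}_\ell=[\bZ_{t-1}A]_\ell$ otherwise. The factor $\bm{U}_\ell$ is the copy of $\bW_\infty$ started from agent $\ell$ after time $t$, multiplied by $\br_{\ell,t}$ in the unrevealed case. These factors have mean one and are jointly independent of $\mathcal{G}_n$. Moreover,
\begin{equation}\label{eq:weights}
|\bm{w}|_1=\bM_n,\qquad \bM_n-\bM_{n-1}\le|\bm{w}|_\infty\le\bZ^*.
\end{equation}
Replacing each copy of $\bW_\infty$ by the corresponding copy of $\bW_m$ changes $\bm{U}_\ell$ by $\epsilon_m$ in $L^1$. The new factors have bounded variance, and two of them are independent if their agents are more than $2m$ apart. Therefore,
\begin{equation}\label{eq:conc}
\E\big[|\bW_\infty-\bM_n|\,\big|\,\mathcal{G}_n\big]\le\epsilon_m|\bm{w}|_1+C_m\sqrt{|\bm{w}|_1|\bm{w}|_\infty}.
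\end{equation}

Fix $u\ge1$ and $\delta\in(0,1)$, and stop when $\bM_n$ first exceeds $u$. If $|\bm{w}|_\infty\le\delta u$ at that moment, then $\bM_n\le2u$ by \eqref{eq:weights}. Otherwise $\bZ^*>\delta u$. Doob's inequality and \eqref{eq:conc} now yield a good-$\lambda$ inequality in the sense of \cite{Bur}:
\begin{equation}
\PP(\bM^*>3u)\le\PP(\bZ^*>\delta u)+\big(2\epsilon_m+C_m\sqrt{2\delta}\big)\PP(\bM^*>u).
\end{equation}
Choose $m$ and then $\delta$ so that the last coefficient is at most $3^{-q}/2$. If \eqref{eq:heavy} failed, then $f_n\triangleq3^{nq}\PP(\bM^*>3^n)$ would satisfy $f_{n+1}\le C+f_n/2$ and would be bounded. Then $\bM^*$ would have finite moments of all orders below $q$, which contradicts $q>p$.

\emph{Case 2: $p=1$ and $\chi^2G>1$.} Choose $m$ with $g\triangleq\chi^2\sum_{s=1}^m[A^{2s}]_{oo}-1>0$. Define
\begin{equation}
\bI_t\triangleq|\bZ_{t-1}A|_2^2,\qquad \bJ_t\triangleq\sum_{s=1}^m|\bZ_tA^s|_2^2\le m|\bZ_t|_2^2.
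\end{equation}
Since $\E[|\bZ_tA^s|_2^2\,|\,\cF_{t-1}]=|\bZ_{t-1}A^{s+1}|_2^2+\chi^2[A^{2s}]_{oo}\bI_t$, we have $\E[\bJ_t|\cF_{t-1}]\ge\bJ_{t-1}+g\bI_t$. For a bounded stopping time $\sigma\ge1$ and any $B>0$, it follows that
\begin{equation}
g\,\E\sum_{t\le\sigma}\bI_t\le m\,\E|\bZ_\sigma|_2^2\le mB^2\,\E\bI_\sigma+m\,\E[\br^2;\br>B]\;\E\sum_{t\le\sigma}\bI_t.
\end{equation}
In the last step, the terms with $\br_{\ell,\sigma}>B$ were bounded by their sum over all $t\le\sigma$. Choose $B$ so that $m\E[\br^2;\br>B]\le g/2$. Then
\begin{equation}
\E\bW_\sigma^2=1+\chi^2\,\E\sum_{t\le\sigma}\bI_t\le1+C\,\E\bI_\sigma\le C\,\E\bm{H}_\sigma,
\end{equation}
where $\bm{H}_0\triangleq1$ and $\bm{H}_t\triangleq\max_{0\le s<t}\bW_s|\bZ_s|_\infty\ge1$.

Lenglart's inequality \cite{Len} states the following. Let $\bm{X}\ge0$ be adapted, and let $\bm{H}\ge0$ be predictable and nondecreasing, with $\E\bm{X}_\sigma\le\E\bm{H}_\sigma$ for all bounded stopping times. Then $\E\max_{t\le n}\bm{X}_t^a\le C_a\E\bm{H}_n^a$ for $0<a<1$.

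Let $\bW_n^*\triangleq\max_{t\le n}\bW_t$ and $1<b<2$. Taking $a=b/2$ and using the Cauchy--Schwarz inequality gives
\begin{equation}
\E(\bW_n^*)^b\le C\big(\E(\bW_n^*)^b\big)^{1/2}\big(\E(\bZ^*)^b\big)^{1/2}.
\end{equation}
The left-hand side is finite for each $n$, and it diverges because $p=1$. Hence $\E(\bZ^*)^b=\infty$ for all $b>1$, which implies \eqref{eq:heavy}.

\subsection{Proof of Lemma~\ref{lem:amp}}\label{app:amp}
Take $T$ and $\Lambda$ from Lemma~\ref{lem:spike}.

\emph{Step 1: growth up to a fixed level.} Let $\bm{\Phi}$ be the random map that sends $\bx_i$ to $\bx_{o,i+T}$. It is monotone, independent of $\cF_i$, and depends on finitely many coordinates. It vanishes at the origin, where its gradient has the law of $\bZ_T$.

Let $\mathcal{E}_s$ be the event that $\bm{\Phi}(se_\ell)\ge\Lambda s$ for some $\ell$. By Fatou's lemma, there is $s_0\in(0,1]$ such that $\PP(\mathcal{E}_s)\ge\Lambda^{-q}$ for all $s\le s_0$. On $\mathcal{E}_s$, select the first such $\ell$ in a fixed order. This choice is independent of $\bx_i$, and all entries of $\bx_i$ have the same law. Hence
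\begin{equation}
\PP(\bx_{o,i+T}\ge\Lambda s)\ge\Lambda^{-q}\,\PP(\bx_{o,i}\ge s),\qquad s\le s_0.
\end{equation}
Given $s\le1$, let $n(s)\ge0$ be the least integer with $\Lambda^{n(s)}s\ge s_0$. Then $\Lambda^{n(s)}\le\Lambda/s$, and iteration gives
\begin{equation}\label{eq:step1}
\PP(\bx_{o,i+n(s)T}\ge s_0)\ge(s/\Lambda)^q\,\PP(\bx_{o,i}\ge s).
\end{equation}

\emph{Step 2: from that level to a mistake.} We have $[\bZ_T]_\ell\le(\operatorname{ess\,sup}\br)^T[A^T]_{o\ell}$, and some entry exceeds $1$ with positive probability. So there is $\lambda>1$ with $\PP(\br\ge\lambda)>0$ and $\lambda^T[A^T]_{o\ell}>1$ for some $\ell$. By symmetry and transitivity, $\lambda^{2T}[A^{2T}]_{kk}>1$ for every $k$.

Let $\Psi$ denote $2T$ steps of \eqref{eq:odds} with all likelihood ratios equal to $\lambda$. By differentiability at the origin and monotonicity, there are $\Lambda_1>1$ and $s_1>0$ such that
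\begin{equation}\label{eq:push}
[\Psi(y)]_k\ge(\Lambda_1y_k)\wedge s_1\qquad\text{for all }k\text{ and all }y\ge0.
\end{equation}
Fix $n$ with $\lambda^{2Tn}s_1\ge1$. The finite set $\mathcal{S}\triangleq\{k:[A^{2Tn}]_{ok}>0\}$ is the support of $\Psi^n(s_0e_o)$. By \eqref{eq:push}, $\Psi^{n'}(s_0e_o)\ge s_1$ on $\mathcal{S}$ for some $n'\ge n$. Since $[\Psi^n(y)]_o$ depends only on the coordinates in $\mathcal{S}$,
\begin{equation}
[\Psi^{n+n'}(s_0e_o)]_o\ge[\Psi^n(s_1\one)]_o=\lambda^{2Tn}s_1\ge1.
\end{equation}
Only finitely many likelihood ratios enter this computation. With positive probability they are all at least $\lambda$. Thus $P_{j+2T(n+n')}\ge c\,\PP(\bx_{o,j}\ge s_0)$ for all $j$. Together with \eqref{eq:step1}, this proves the lemma.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Part (i): lower bound on $P_i$ for $1<p<\infty$.} Fix $1<b<p\wedge2$ and $q>p$. Let $\tilde{\bx}_j$ solve \eqref{eq:odds} with the same data and with $\tilde{\bx}_0=\epsilon\one$, where $\epsilon\le1$. Then $\tilde{\bx}_j\le\bx_j$, and \eqref{eq:dom2} gives $\|\tilde{\bx}_{o,j}\|_b\le\epsilon\|\bW_j\|_b\le C\epsilon$. Since $h(x)\le x^b$, Lemma~\ref{lem:drift} yields
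\begin{equation}
\E\tilde{\bx}_{o,j}\ge\epsilon-Cj\epsilon^b.
\end{equation}
Take $\epsilon=c\,i^{-1/(b-1)}$, with $c$ so small that the right-hand side is at least $\epsilon/2$ for all $j\le i$. By H\"older's inequality,
\begin{equation}
\epsilon/4\le\E[\tilde{\bx}_{o,j};\tilde{\bx}_{o,j}\ge\epsilon/4]\le C\epsilon\,\PP(\bx_{o,j}\ge\epsilon/4)^{1-1/b}.
\end{equation}
So $\PP(\bx_{o,j}\ge\epsilon/4)\ge c$ for all $j\le i$. Apply Lemma~\ref{lem:amp} with $s=\epsilon/4$ at time $i-t(s)$, which is nonnegative for large $i$. We get $P_i\ge c\,i^{-q/(b-1)}$. As $q\downarrow p$ and $b\uparrow p\wedge2$, the exponent $q/(b-1)$ tends to $\max\{p,p/(p-1)\}$.

\emph{Part (ii): upper bound on $P_i$ for $1\le p\le2$.} Let $\bar x_i\triangleq\E\bx_{o,i}$. By Lemma~\ref{lem:drift}, $\bar x_i$ is nonincreasing, and
\begin{equation}\label{eq:budget}
\sum_{j\ge i}P_j\le\sum_{j\ge i}\E[\bx_{o,j};\bx_{o,j}\ge1]\le2\sum_{j\ge i}\E h(\bx_{o,j})\le C\bar x_i.
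\end{equation}
Fix $q>q'>p$. Lemma~\ref{lem:amp} and \eqref{eq:budget} give $\sum_{j\ge i}\PP(\bx_{o,j}\ge s)\le Cs^{-q'}\bar x_i$ for $s\le1$. Define
\begin{equation}
y_j\triangleq\E(\bx_{o,j}\wedge1)^q+\E[\bx_{o,j};\bx_{o,j}\ge1],\qquad S_i\triangleq\sum_{j\ge i}y_j.
\end{equation}
Integrating the last bound against $qs^{q-1}\,ds$ on $(0,1]$, and using \eqref{eq:budget} again, we get $S_i\le C\bar x_i$.

On the other hand, $\bar x_i\le y_i^{1/q}+y_i\le Cy_i^{1/q}$ because $y_i\le2$. Hence $S_i-S_{i+1}\ge cS_i^q$, and \eqref{eq:seq} gives $S_i\le Ci^{-1/(q-1)}$. Consequently, there is $j\in[i/2,i]$ with
\begin{equation}
y_j\le Ci^{-q/(q-1)}.
\end{equation}
If $p=1$, then $P_i\le\bar x_i\le\bar x_j\le Ci^{-1/(q-1)}$ for every $q>1$, as required.

If $p>1$, fix $1\le b<p$. In \eqref{eq:dom2}, split $\bx_j$ into its entries below $1$ and the remaining ones. For a mistake to occur, one of the two parts must contribute at least $1/2$. We apply Markov's inequality with order $b$ to the first part and with order $1$ to the second. Minkowski's inequality, conditionally on $\bZ_{j,i}$, then gives
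\begin{equation}
P_i\le2^b\,\E\bW_{i-j}^b\;\E(\bx_{o,j}\wedge1)^b+2\E[\bx_{o,j};\bx_{o,j}\ge1]\le Cy_j^{b/q}\le Ci^{-b/(q-1)}.
\end{equation}
Let $b\uparrow p$ and $q\downarrow p$.

\emph{Part (iii): upper bound on $P_i$ for $2<p\le\infty$.} Fix $2<q<p$ and let $N_i\triangleq\|\bx_{o,i}\|_q$, which is finite by \eqref{eq:dom2}. We show that $N_i\le C/i$. This gives $P_i\le Ci^{-q}$ and completes the proof.

For $0<\epsilon\le c_0/2$ and $x\ge0$, we have $c_0h(x)\ge\epsilon x-\epsilon^2/(2c_0)$. To see this, use $h(x)\ge x/2$ for $x\ge1$ and $h(x)\ge x^2/2$ for $x\le1$. With $\bm{\zeta}_n\triangleq\bx_n-\E[\bx_n|\cF_{n-1}]$, Lemma~\ref{lem:drift} therefore gives
\begin{equation}
\bx_n\le(1-\epsilon)A\bx_{n-1}+C\epsilon^2\one+\bm{\zeta}_n.
\end{equation}
After $m\le j$ iterations,
\begin{equation}\label{eq:duhamel}
\bx_j\le e^{-\epsilon m}A^m\bx_{j-m}+C\epsilon\one+\sum_{n=j-m+1}^j(1-\epsilon)^{j-n}A^{j-n}\bm{\zeta}_n.
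\end{equation}

Multiply \eqref{eq:duhamel} by a deterministic, finitely supported row vector $w\ge0$. Let $N$ be any upper bound on $N_{j-m},\dots,N_j$. Since the degrees are bounded, the agents can be split into finitely many classes so that neighborhoods within a class are disjoint. Within a class, the $\bm{\zeta}_{k,n}$ are independent given $\cF_{n-1}$. Ordered by time and then by agent, they are martingale differences of $L^q$ norm at most $2N$.

For martingale differences, the Burkholder \cite{Bur} and Minkowski inequalities give $\|\sum\bm{d}_n\|_q^2\le C\sum\|\bm{d}_n\|_q^2$. As $|wA^s|_2\le|w|_2$, the sum in \eqref{eq:duhamel} contributes at most $CN\sqrt m\,|w|_2$ in $L^q$. We also have the trivial bound $\|w\bx_j\|_q\le N|w|_1$. Together, these give
\begin{equation}\label{eq:avg}
\|w\bx_j\|_q\le|w|_1\big(e^{-\epsilon m}N+C\epsilon\big)+N\big(|w|_1\wedge C\sqrt m\,|w|_2\big).
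\end{equation}

The martingale $\bW_t$ is bounded in $L^2$, and $\E(\bW_t-\bW_{t-1})^2=\frac{\chi^2}{1+\chi^2}\E|\bZ_t|_2^2$. Hence $\sum_t\E|\bZ_t|_2^2<\infty$. With $m\triangleq\lfloor i/4\rfloor$, we can therefore choose $t=t_i\in(m,2m]$ so that $m\E|\bZ_t|_2^2\to0$ as $i\to\infty$. The variable $\bW_t\wedge C\sqrt m\,|\bZ_t|_2$ then tends to zero in $L^2$. It is bounded in $L^{q'}$ for $q<q'<p$, so it also tends to zero in $L^q$.

Now take $j=i-t$, so that $j-m\ge i/4$ and $j<i$. Take $\epsilon=B/m$, with $B$ fixed so that $e^{-B}\sup_t\|\bW_t\|_q\le1/16$. Apply \eqref{eq:avg} to $w=\bZ_{j,i}$, conditionally on this vector, and use \eqref{eq:dom2}. For all large $i$,
\begin{equation}
N_i\le\frac Ci+\frac18\max_{i/4\le n<i}N_n.
\end{equation}
Thus $iN_i\le C+\frac12\max_{n<i}nN_n$, and $iN_i$ is bounded.

\subsection{Proofs of Lemma~\ref{lem:second} and Corollaries~\ref{cor:sharp} and~\ref{cor:discard}}\label{app:cor}

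\emph{Lemma~\ref{lem:second}.} Let $\bm{L}_t$ count the meetings, at times $1,\dots,t$, of two independent walks from $o$. Expanding the square gives $\E\bW_t^2=\E(1+\chi^2)^{\bm{L}_t}$. By transitivity, $\PP(\bm{L}_\infty\ge n)=(1+1/G)^{-n}$. So $\E\bW_t^2$ is bounded if and only if $\chi^2G<1$, which proves the first two claims.

If $\chi^2G=1$, then $\E\bW_t^2\le\sum_{n=0}^t(1+\chi^2)^n\PP(\bm{L}_\infty\ge n)=t+1$. If $1<p<2$, then \eqref{eq:restart} with $q\in(p,2)$ and Doob's inequality show that $\E\bW_t^2$ grows exponentially. These two statements are incompatible, which proves the third claim.

\emph{Corollary~\ref{cor:sharp}.} On $\mathbb{Z}^d$, let each agent give weight $\alpha$ to itself and $(1-\alpha)/(2d)$ to each nearest neighbor. For $\alpha=0$, $G$ is the expected number of returns of the simple random walk, which tends to zero as $d\to\infty$. Fix $d\ge4$ so that $\chi^2G<1$ at $\alpha=0$. By its Fourier representation and dominated convergence, $G$ is continuous in $\alpha\in[0,1)$. Also, $G\ge\sum_{t\ge1}\alpha^{2t}\to\infty$ as $\alpha\to1$. Hence some $\alpha\in(0,1)$ gives $\chi^2G=1$.

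The first meeting time of two walks lies in $[n,\infty)$ with probability $O(n^{1-d/2})$. By \cite[Proposition 2.3]{JLcrit}, if this probability decays with an exponent larger than $1/2$, then $\lim_t\bW_t>0$ almost surely at the threshold $\chi^2G=1$. By \cite[Corollary 2.20]{JLtail}, a positive limit implies $p>1$. Both results hold for general random walks on $\mathbb{Z}^d$ under our moment conditions. Lemma~\ref{lem:second} now gives $p=2$, so $P_i=i^{-2+o(1)}$.

On a torus of side greater than $4i+1$, the left-hand side of \eqref{eq:universal} is at least $\sum_{j=i}^{2i}P_j=i^{-1+o(1)}$. The matching upper bound is Theorem~\ref{thm:universal}.

\emph{Corollary~\ref{cor:discard}.} An ignored observation has likelihood ratio $1$. Fix an integer $n\ge2$. The moments of orders $2,\dots,n$ of the new likelihood ratio are at most $\vartheta\triangleq1+\eta(\E\br^n-1)$. Expand $\E\bW_t^n$ over $n$ independent walks. Each space-time point visited by two or more walks contributes a factor of at most $\vartheta$. H\"older's inequality over the pairs of walks then gives
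\begin{equation}
\E\bW_t^n\le\E\,\vartheta^{\binom n2\bm{L}_\infty}.
\end{equation}
Since $\bm{L}_\infty$ is geometric, this is finite for small $\eta$. Then $\kappa\ge p\ge n$.

\subsection{Proof of Proposition~\ref{prop:fed}}\label{app:fed}
By the law of large numbers and induction on $i$, the belief of an agent converges in probability, as $K\to\infty$, to the solution of
\begin{equation}\label{eq:mf}
\bmu_i=\alpha\phi(\bmu_{i-1},\br_i)+(1-\alpha)\bar\mu_i,\qquad \bar\mu_i\triangleq\E\phi(\bmu_{i-1},\br_i)=\E\bmu_i,
\end{equation}
with $\bmu_0=\bar\mu_0=1/2$. For $i\ge1$ this variable has no atoms. So the error probability converges to $P_i\triangleq\PP(\bmu_i\ge1/2)$. Set $p\triangleq1+\log(1/\alpha)/D$. The claim is then \eqref{eq:main}.

A direct computation gives
\begin{equation}
u-\E\phi(u,\br)=u^2(1-u)\,\E\frac{(\br-1)^2}{1-u+u\br}.
\end{equation}
Hence $\bar\mu_i$ is nonincreasing, $\bmu_i\le(1+\alpha)/2<1$, and
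\begin{equation}\label{eq:mfdrift}
c\,\E\bmu_i^2\le\bar\mu_i-\bar\mu_{i+1}\le\chi^2\,\E\bmu_i^2.
\end{equation}
The odds are convex in the belief, so \eqref{eq:mf} gives $\bx_i\le\alpha\br_i\bx_{i-1}+\bar\mu_i$. For $1\le b<p$, therefore,
\begin{equation}\label{eq:mfmom}
\|\bx_i\|_b\le\vartheta\|\bx_{i-1}\|_b+\bar\mu_i,\qquad \vartheta\triangleq\alpha e^{D(b-1)}<1.
\end{equation}
These bounds hold for every initial belief $\epsilon\le1/2$, and the solution is monotone in $\epsilon$. Starting from $\epsilon$, \eqref{eq:mfmom} gives $\|\bx_j\|_b\le C\epsilon$. For $1<b<p\wedge2$, \eqref{eq:mfdrift} then yields $\bar\mu_i\ge\epsilon-Ci\epsilon^b$. Optimizing over $\epsilon$, the original solution satisfies
\begin{equation}\label{eq:mflow}
\bar\mu_i\ge c\,i^{-1/(b-1)}.
\end{equation}

Fix $q>q'>p$. Since $\E(\alpha\br)^{q'}>1$, the moments of order $q'$ of $\alpha^T\br_1\cdots\br_T$ are unbounded. So $\PP(\alpha^T\br_1\cdots\br_T>\Lambda)>\Lambda^{-q}$ for some $T$ and some $\Lambda>1$. Step 1 of Appendix~\ref{app:amp} now applies to the inequality $\bmu_i\ge\alpha\phi(\bmu_{i-1},\br_i)$. In place of Step 2, a single large value of $\br$ lifts a belief from $s_0$ to above $1/2$, because $\alpha>1/2$.

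We have $\bmu_j\ge(1-\alpha)\bar\mu_i$ for all $j\le i$. By \eqref{eq:mflow}, amplification from this level takes $O(\log i)$ steps. Hence, for large $i$,
\begin{equation}\label{eq:mfP}
P_i\ge c\,\bar\mu_i^q\ge c\,i^{-q/(b-1)}.
\end{equation}
Letting $q\downarrow p$ and $b\uparrow p\wedge2$ gives the lower bound on $P_i$.

Finally, $\E\bmu_i^2\ge\max\{\bar\mu_i^2,P_i/4\}\ge c\,\bar\mu_i^{q\wedge2}$ for large $i$, by \eqref{eq:mfP}. Then \eqref{eq:mfdrift} and \eqref{eq:seq} give $\bar\mu_i\le Ci^{-1/((q\wedge2)-1)}$. For any $1\le b<p$, \eqref{eq:mfmom} implies
\begin{equation}
P_i\le\|\bx_i\|_b^b\le C\big(\vartheta^{i/2}+\bar\mu_{\lfloor i/2\rfloor}\big)^b\le Ci^{-b/((q\wedge2)-1)}.
\end{equation}
Letting $b\uparrow p$ and $q\downarrow p$ completes the proof.

\end{document}
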